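\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb F}
\newcommand{\cube}{\{0,1\}}

\title{VC-Dimension vs Degree:\\ A proof by deleting monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chang and Fang showed that the support of a non-zero function from $\cube^n$ to a field $\F$ shatters the complement of each monomial of maximum degree in its multilinear representation, so that
\[
\VC(\supp(f))+\deg_{\F}(f)\ge n .
\]
We give a self-contained proof in one short paragraph. If $f$ vanishes on a subcube in which $x_i$ is free, it still does so after the terms not containing $x_i$ are deleted. This reduces the theorem to the case of a single monomial. No coefficient has to be computed, and the linear independence of monomials is not used. The same argument proves the version for finite product spaces. The deletion operator is classical, and our contribution is the economy of the proof.
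\end{abstract}

\section{Introduction}

A function on the Boolean cube can be measured algebraically, by its degree, or combinatorially, by the sets that its support shatters. Chang and Fang~\cite{CF} proved that these two measures cannot both be small unless the function is zero.

Throughout, a point of $\cube^n$ is also read as the subset of $[n]$ on which it equals $1$, and $S^c=[n]\setminus S$. A family $\mathcal F\subseteq\cube^n$ \emph{shatters} $U\subseteq[n]$ if each subset of $U$ equals $x\cap U$ for some $x\in\mathcal F$. The \emph{VC-dimension} $\VC(\mathcal F)$ is the largest size of a shattered set. Given a field $\F$ and a function $f:\cube^n\to\F$, put $\supp(f):=\{x:f(x)\ne0\}$ and write
\begin{equation}\label{eq:multilinear}
f(x)=\sum_{T\subseteq[n]}c_Tx^T,
\qquad x^T:=\prod_{i\in T}x_i,\quad c_T\in\F .
\end{equation}
For $f\ne0$, the \emph{degree} $\deg_{\F}(f)$ is the largest $|T|$ with $c_T\ne0$.

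The proof in~\cite{CF} has two parts. It first fixes the variables outside a top monomial and checks that the coefficient of that monomial survives when like terms are collected. It then passes from a non-zero coefficient to a non-zero value, which needs the linear independence of the monomials as functions on the smaller cube. This suggests the following question.

\begin{problem}\label{prob:direct}
Can the shattering be read off from~\eqref{eq:multilinear} directly, without computing a coefficient and without using the linear independence of monomials?
\end{problem}

We give such a proof of the main theorem of Chang and Fang~\cite[Theorem~1.2]{CF}. We state it with the slightly weaker hypothesis that the argument uses.

\begin{theorem}\label{thm:main}
Let $\F$ be any field and let $f:\cube^n\to\F$ be given by~\eqref{eq:multilinear}. If $c_S\ne0$ and $c_T=0$ for all $T\supsetneq S$, then $S^c$ is shattered by $\supp(f)$. In particular, this holds whenever $c_S\ne0$ and $|S|=\deg_{\F}(f)$.
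\end{theorem}

\begin{corollary}[VC-dimension vs degree~\cite{CF}]\label{cor:main}
Over any field $\F$, every non-zero $f:\cube^n\to\F$ satisfies
\[
\VC(\supp(f))+\deg_{\F}(f)\ge n .
\]
\end{corollary}

The idea is to work with the variables inside $S$ and leave those outside $S$ alone. We delete the other terms of $f$ until only $c_Sx^S$ remains, and then evaluate at one point.

\medskip
\noindent\textbf{Proofs by restriction.}
The two-part argument above also appears, for inclusion-maximal $S$, in the work of Moran and Rashtchian~\cite[proof of Lemma~3.1(2)]{MR}. For Boolean functions it underlies a lemma of Nisan and Smolensky on monomials of maximum degree; see~\cite{BdW}. Our proof needs neither part. Terms are never combined, so no coefficient changes, and the linear independence of monomials comes out as a consequence.

\medskip
\noindent\textbf{Proofs by division.}
The maximum-degree case of Theorem~\ref{thm:main} is an instance of Alon's Combinatorial Nullstellensatz~\cite{Alon}, on a grid with two points in each coordinate of $S$ and one point in every other coordinate. The general case is the same instance of Laso\'n's extension~\cite[Theorem~2]{Lason}. The inductive proofs of Micha{\l}ek~\cite{Michalek} and Laso\'n are the closest to ours. Here they would write $f=x_iq+h$ with $h$ free of $x_i$, pass to the quotient $q$, shrink the monomial and the grid, and verify the hypothesis again. We also discard $h$, but we do not divide by $x_i$. The monomial and the subcube then stay fixed, and the hypothesis on $S$ is needed only once, at the end.

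\medskip
\noindent\textbf{Proofs by a coefficient formula.}
Under the hypothesis of Theorem~\ref{thm:main}, one has
\[
c_S=\sum_{B\subseteq S}(-1)^{|S\setminus B|}f(A\cup B)
\qquad\text{for every }A\subseteq S^c,
\]
and this also implies the theorem. Over $\F_2$ these are the check sums of Reed's decoding algorithm~\cite{Reed}; for general grids see Schauz~\cite{Schauz} and Laso\'n~\cite[Theorem~3]{Lason}. Expanding our successive deletions would produce this formula. Since we only follow whether a function vanishes, we need not form the sum or check its cancellations.

\begin{remark}
These earlier proofs are already short and are closely related to one another, so the saving is modest in absolute terms. We claim no new theorem and no new operator. The proof below is simpler in the sense that it omits the steps just listed and puts no lemma in their place.
\end{remark}

\noindent\textbf{Organization.}
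Section~\ref{sec:main} contains the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Section~\ref{sec:product} carries the argument over to finite product spaces. Neither section relies on a cited result.

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $S^c$ is not shattered, then $f$ vanishes on the subcube $Q=\{x:x\cap S^c=A\}$ for some $A\subseteq S^c$. For $i\in S$, setting $x_i=0$ maps $Q$ into $Q$. Hence, if a polynomial $g$ vanishes on $Q$, so does
\[
g-g|_{x_i=0},
\]
which is $g$ with the terms not containing $x_i$ deleted. Starting from $f$, make this deletion for each $i\in S$ in turn. What remains is $\sum_{T\supseteq S}c_Tx^T=c_Sx^S$, which must therefore vanish on $Q$. But its value at $A\cup S\in Q$ is $c_S\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} to a largest set $S$ with $c_S\ne0$. The shattered set $S^c$ has $n-\deg_{\F}(f)$ elements.
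\end{proof}

For example, take the function considered in~\cite[Section~5]{CF} and $S=\{1,2\}$. The two deletions are
\[
x_1+x_2+x_3x_4-x_1x_2-x_1x_4-x_2x_3
\;\longmapsto\;
x_1-x_1x_2-x_1x_4
\;\longmapsto\;
-x_1x_2 .
\]
They are the same for every $A\subseteq\{3,4\}$.

\begin{remark}
The proof of Theorem~\ref{thm:main} does not use that the representation~\eqref{eq:multilinear} is unique, and in fact establishes it. If some coefficient is non-zero, apply the theorem to a maximal $S$ with $c_S\ne0$. The support shatters a set and is therefore non-empty. Thus the monomials are linearly independent, which is the fact that the restriction proof takes as an input.
\end{remark}

\section{The argument for product spaces}\label{sec:product}

Let $X=X_1\times\cdots\times X_n$, where each $X_i$ is finite and non-empty, and fix splittings $\F^{X_i}=\langle1\rangle\oplus W_i$. Expanding the tensor product of these splittings gives the \emph{Efron--Stein decomposition}
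\[
f=\sum_{T\subseteq[n]}f^{=T}
\]
of a function $f:X\to\F$. Call a subset of $X$ an \emph{$i$-line} if it is obtained by fixing all coordinates except the $i$th. On each $i$-line, the component $f^{=T}$ belongs to $W_i$ if $i\in T$ and is constant if $i\notin T$.

The next statement contains the product-space theorem of Chang and Fang~\cite[Theorem~3.2]{CF}, in which $S$ is a largest set with $f^{=S}\ne0$.

\begin{theorem}[Product-space uncertainty principle]\label{thm:product}
With $X$ and the $W_i$ as above, let $f:X\to\F$ satisfy $f^{=S}\ne0$ and $f^{=T}=0$ for all $T\supsetneq S$. Then the projection of $\supp(f)$ to the coordinates in $S^c$ is all of $\prod_{i\in S^c}X_i$.
\end{theorem}

\begin{proof}
Otherwise $f$ vanishes on a set $Q$ obtained by fixing the coordinates in $S^c$. Let $L_i$ be the linear operator that acts on each $i$-line as the projection onto $W_i$ along the constants. It keeps $f^{=T}$ if $i\in T$ and deletes it if $i\notin T$. For $i\in S$, the set $Q$ is a union of $i$-lines, so $L_i$ preserves vanishing on $Q$. Applying $L_i$ to $f$ for each $i\in S$ in turn shows that $\sum_{T\supseteq S}f^{=T}=f^{=S}$ vanishes on $Q$. But $f^{=S}$ depends only on the coordinates in $S$, and these are free in $Q$. Hence $f^{=S}=0$, a contradiction.
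\end{proof}

\begin{remark}
For $X_i=\cube$ and $W_i=\langle x_i\rangle$, we have $L_ig=g-g|_{x_i=0}$, and this is the proof in Section~\ref{sec:main}. When $\F=\mathbb R$ and $W_i$ consists of the functions of mean zero, $L_i$ is the usual coordinate Laplacian, whose action on Efron--Stein components is standard; see~\cite[Chapter~8]{ODonnell}.
\end{remark}

\end{document}
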